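\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}

\title{Purcell Three-link Swimmers with No Optimal Stroke}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal mean speed of the Purcell three-link swimmer under bounds on the angles and rates of its joints, in Resistive Force Theory with drag ratio $2$. The fastest way to swim is usually sought as a repeated stroke. We prove that such a stroke need not exist. For all link lengths, there are small joint ranges, not centered at the straight shape, and rate bounds for which no periodic stroke of any duration is optimal. In general our construction gives different bounds to the two joints, but for lengths in the ratio $3:8:1$ they can be identical. The maximal speed is then reached by an aperiodic motion, which alternates two kinds of loops in a Sturmian order. In contrast, for equal arms and identical joints with a small centered range, we prove that an optimal stroke exists.
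\end{abstract}

\section{Introduction}

A microscopic swimmer has no inertia to rely on, and its motion is determined by the path that it follows in its space of shapes. Since the work of Purcell \cite{Purcell}, this path has been taken to be a closed curve, the stroke, repeated indefinitely. The standard test case is the three-link swimmer \cite{Purcell,BKS}, with forces given by Resistive Force Theory \cite{GH}. Its best strokes have been computed by Fourier expansion \cite{TH} and by the maximum principle applied to a single symmetric cycle \cite{WRJOH,BWO}. Optimal strokes are known at leading order in the amplitude for several models \cite{ADGOW,KIK}. There are also existence theorems when the distance to be covered or the available cost is prescribed \cite{CGM}. These works optimize within a class of periodic motions.

Giraldi, Martinon and Zoppello \cite{GMZ} did not prescribe the period. To find the best link ratio, they maximized the displacement over a long time, with bounded joint angles and rates. Their numerical solutions turned out to be sequences of identical strokes, and they proposed to find the optimal stroke directly by maximizing the mean speed with a free period. This raises a basic question: \emph{is the fastest way to swim always periodic?}

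We show that it is not, even for three links, and that the answer depends on the design of the joints. In the symmetric setting of \cite{GMZ}, an optimal stroke exists at small amplitude (Theorem~\ref{th:centered}). If the joints bend to one side only, a loop in shape space also turns the swimmer. For suitable small ranges, the best motion then combines two loops that turn it in opposite directions. We prove that the optimal proportion of these loops is unique, and that it varies continuously with the offset of the ranges. Whenever it is irrational, no stroke is optimal (Theorem~\ref{th:main}). The amplitude is small but fixed, and the statements concern the exact nonlinear equations and all measurable controls.

We know of no earlier result of this kind for a swimmer. For control problems whose state lies in the plane, periodic solutions suffice under general conditions \cite{AB}. Here the shape lies in the plane, but the heading is a third variable. Aperiodic optima are known for products of matrices \cite{BM,HMST}, and a related phenomenon occurs for switched linear systems \cite{Morris}. We borrow from \cite{BM,HMST} the principle that a unique, continuous and nonconstant optimal frequency must take irrational values. We also use ideas of Aubry--Mather theory: maximizing measures, calibrated curves, the Lipschitz graph property and the ordering of orbits \cite{ALD,Mather,Fathi}. Unlike in the matrix problem, the two letters are not given in advance and have to be extracted from the control problem.

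Section~\ref{sec:model} sets up the equations of motion, and Section~\ref{sec:strokes} states the results. Section~\ref{sec:shape} shows that optimal motions consist of two kinds of loops, and Section~\ref{sec:order} determines their order. Section~\ref{sec:design} varies the joint ranges and proves the two theorems.

\section{Modeling}\label{sec:model}

\noindent\textbf{The three-link swimmer.} The links have lengths $L_1,L_2,L_3>0$ with sum $1$, and are numbered so that $L_3\le L_1$. In terms of the arc length $\sigma\in[0,1]$, the joints are at $\sigma_1=L_1$ and $\sigma_3=1-L_3$. The shape is $\beta=(\beta_1,\beta_3)$, where $\beta_j$ is the jump of the tangent angle at $\sigma_j$. We identify the plane with $\mathbb C$. The position $Z$ is the centroid of the swimmer, and the heading $\theta$ is the mean of the tangent angle with weight $6\sigma(1-\sigma)$.

\head{Dynamics.} Let $\vt$ be the unit tangent, $\vv$ the velocity and $\vr$ the position relative to $Z$. We take the normal drag coefficient to be twice the tangential one, as for slender links. The force density is then proportional to $2\vv-(\vv\cdot\vt)\vt$, and the balance of forces and torques reads
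\begin{equation}\label{eq:balance}
\dot Z=\frac12\int_0^1(\vv\cdot\vt)\,\vt\,d\sigma,\qquad
\int_0^1\vr\times\dot\vr\,d\sigma=\frac12\int_0^1(\vv\cdot\vt)(\vr\times\vt)\,d\sigma .
\end{equation}
The resistance matrix is positive definite, so these equations can be solved in the form
\[
d\theta=\alpha,\qquad dZ=e^{i\theta}\omega ,
\]
where $\alpha$ is a real and $\omega$ a complex analytic $1$-form in $\beta$. As in \cite{SW}, we call $(d\alpha,\Omega)$ the curvature, where $\Omega=d\omega+i\alpha\wedge\omega$. A change of body frame $(\theta,Z)\mapsto(\theta+\chi(\beta),Z+e^{i\theta}\zeta(\beta))$ acts by
\begin{equation}\label{eq:frame}
\alpha\mapsto\alpha+d\chi,\qquad \omega\mapsto e^{-i\chi}(\omega+d\zeta+i\zeta\alpha),\qquad \Omega\mapsto e^{-i\chi}(\Omega+i\zeta\,d\alpha).
\end{equation}

\head{Curvature near the straight shape.} We need the leading term of the rotation as well as that of the translation.

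\begin{lemma}\label{lem:curv}
We have $\Omega=(K+O(|\beta|))\,d\beta_3\wedge d\beta_1$ and $d\alpha=(\kappa_1\beta_1+\kappa_3\beta_3+O(|\beta|^2))\,d\beta_3\wedge d\beta_1$, where
\[
K=L_1L_2L_3(L_1+L_3-L_1L_3),\qquad \kappa_1=3L_1L_2L_3\big[2L_3(1-L_1)-L_1(1-2L_1)\big],
\]
and $\kappa_3$ is obtained from $\kappa_1$ by exchanging $L_1$ and $L_3$. In particular $K>0$ and $\kappa_3\ge3L_1L_2L_3^2>0$.
\end{lemma}

For equal arms, $K$ is the Lie bracket coefficient found in \cite{GMZ}.

\begin{proof}
We work in the body frame and count $\beta,\dot\beta$ as first order. Put
\[
Y=\beta_1Y_1+\beta_3Y_3,\qquad Y_j(\sigma)=(\sigma-\sigma_j)_+-(1-\sigma_j)^2\big((1+2\sigma_j)\sigma-\sigma_j\big).
\]
The tangent angle is $\vartheta=\partial_\sigma Y$, and $\vr=(\sigma-\frac12,Y)$ to first order. With $\Gamma(\sigma,\sigma')=\min(\sigma,\sigma')-\sigma\sigma'$ and $\vartheta'=\vartheta(\sigma')$, we have
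\[
\int\vr\times\dot\vr=\iint\Gamma\cos(\vartheta-\vartheta')\,(\dot\theta+\dot\vartheta'),\qquad \iint\Gamma=\frac1{12},\qquad\iint\Gamma\dot\vartheta'=0 .
\]
By \eqref{eq:balance}, the axial velocity $W$ of $Z$ is of second order, while its lateral velocity and $\dot\theta$ are of third order.

The functions $\vv\cdot\vt$ and $\vr\times\vt$ are constant on each link. Write $\Gamma_{jk}=\Gamma(\sigma_j,\sigma_k)$. At leading order, the first function has mean $W+\int\vartheta\dot Y$ and jumps $\beta_j\dot Y(\sigma_j)$. The second has mean $\frac12\sum\Gamma_{jj}\beta_j$ and jumps $(\sigma_j-\frac12)\beta_j$. The force balance gives $W=\int\vartheta\dot Y=\sum E_{jk}\beta_j\dot\beta_k$, with $E_{jk}=\int_{\sigma_j}^1Y_k$. For $p=L_1$ and $q=L_3$,
\[
E_{11}=p^2(1-p)^2(p-\tfrac12),\quad E_{13}=pq^2(\tfrac32p-pq-1+q),\quad E_{31}=-p^2q(\tfrac32q-pq-1+p).
\]
Hence $E_{31}-E_{13}=K$.

Since $\Gamma_{jk}$ is the covariance of the unit steps at $\sigma_j$ and $\sigma_k$, the torque balance gives, at third order,
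\[
\frac{\alpha}{12}=\frac12\iint\Gamma(\vartheta-\vartheta')^2d\vartheta'
+\frac12\sum_j\Gamma_{jj}\beta_j\sum_{j,k}E_{jk}\beta_jd\beta_k
+\frac12\sum_{j,k}\Gamma_{jk}(\sigma_k-\tfrac12)\beta_j\beta_k\,dY(\sigma_j).
\]
For each term, take twice the coefficient of $\beta_1^2d\beta_3$ minus the coefficient of $\beta_1\beta_3d\beta_1$. After division by $L_1L_2L_3$, the three results are
\[
-pq(1-p)^2,\qquad \tfrac14p(1-p)(1-4p-4q+4pq),\qquad \tfrac14p^2(3-4p)-\tfrac12q(1-p)(1-2p)^2 .
\]
Their sum is $\frac14[p(1-2p)-2q(1-p)]$, and it equals $-\kappa_1/(12L_1L_2L_3)$. The mirror symmetry that exchanges the two ends gives $\kappa_3$.
\end{proof}

\section{Optimal strokes}\label{sec:strokes}

\noindent\textbf{Optimal control problem.} The joints are described by an amplitude $a>0$, a rate $b>0$, an offset $s\in[0,2]$ and a gear ratio $\tau\in(0,1]$. A Lipschitz path $\beta$ is admissible if
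\begin{equation}\label{eq:bounds}
|\beta_3-sa|\le a,\quad|\dot\beta_3|\le b,\qquad |\beta_1-\tau sa|\le\tau a,\quad|\dot\beta_1|\le\tau b .
\end{equation}
The setting of \cite{GMZ} is $L_1=L_3$, $\tau=1$, $s=0$. For $s\ge1$ the joints bend to one side only.

A \emph{stroke} is a closed admissible path, of any duration $T>0$, whose net rotation lies in $2\pi\mathbb Z$. It may intersect itself any number of times. (Repeating any other closed path leaves the swimmer in a bounded region.) We consider
\[
(OCP)\qquad V=\sup_{\text{strokes}}\frac{|Z(T)-Z(0)|}{T},
\]
and call a stroke \emph{optimal} if it attains $V$. We shall see in \eqref{eq:horizon} that $V$ is also the best long-time speed among all motions, periodic or not.

An infinite word on two letters is \emph{balanced} if, in any two subwords of equal length, the numbers of occurrences of a given letter differ by at most one. It is \emph{Sturmian} if moreover the frequencies of the letters are irrational \cite{MH}.

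\begin{theorem}\label{th:main}
For all link lengths there exist $a_0>0$ and $\tau_0\in(0,1]$ with the following property. Let $0<a\le a_0$, $0<\tau\le\tau_0$ and $b>0$. Then there is a continuous function $\nu:[1,2]\to(0,1)$, whose range contains $[\frac14,\frac13]$, such that for every offset $s\in[1,2]$:
\begin{enumerate}
\item[(i)] If $\nu(s)$ is irrational, no stroke is optimal. The speed $V$ is achieved by an infinite motion made of loops of two types $\A$ and $\B$, in a Sturmian order in which $\A$ has frequency $\nu(s)$.
\item[(ii)] If $\nu(s)=k/n$ in lowest terms, there is an optimal stroke made of $n$ such loops. Every optimal stroke, up to reversal of time, is made of such loops, and their number is a multiple of $n$.
\end{enumerate}
If $2L_3(1-L_1)=L_1(1-2L_1)$, for instance for lengths in the ratio $3:8:1$, one can take $\tau_0=1$, so that the two joints may be identical.
\end{theorem}

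Thus $(OCP)$ has no solution for uncountably many offsets. Over the remaining offsets in $[1,2]$, the number of loops in the shortest solution is unbounded. The loops are small perturbations of the two octagons in Fig.~\ref{fig:loops}, and need not close up exactly. They are described in Lemma~\ref{lem:arcs}.

\begin{theorem}\label{th:centered}
Let $L_1=L_3$, $\tau=1$ and $s=0$. For small enough $a$ and all $b$, there is an optimal stroke, symmetric about the line $\beta_1=-\beta_3$.
\end{theorem}

\head{Rescaled dynamics.} Put $\beta_3=a(s+u)$ and $\beta_1=\tau a(s+v)$, and take $a/b$ as the unit of time. Then $\gamma=(u,v)$ moves in $Q=[-1,1]^2$ with $|\dot\gamma|_\infty=\max(|\dot u|,|\dot v|)\le1$.

We choose $\chi,\zeta$ in \eqref{eq:frame}, vanishing at the center of $Q$, so that $\alpha$ and $\omega$ vanish along the line $u=0$ and along all lines $v=\text{const}$. This amounts to solving linear ODEs, and $\chi,\zeta=O(a)$ in every $C^k(Q)$. Now $\alpha=\hat g\,dv$ and $\omega=\hat w\,dv$, with $\hat g=\hat w=0$ on $u=0$. Lemma~\ref{lem:curv} gives, in every $C^k(Q)$,
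\begin{equation}\label{eq:hat}
\hat g_u=\tau a^3\big[\kappa_3(s+u)+\tau\kappa_1(s+v)+O(a)\big],\qquad \hat w_u=\tau a^2\big[K+O(a)\big].
\end{equation}
Let $s\in[1,2]$, and set $\lambda=1/s$, $\eps=\tau a^3\kappa_3s$ and $g=\hat g/\eps$. A further constant shift $\zeta$, with $i\zeta\eps=-\tau a^2K$, replaces $\hat w$ by $\hat w-\tau a^2Kg$. Changes of frame do not alter the displacement of a stroke. Finally we multiply $Z$ by $-s/(\tau a^2K)$ and write $x=\re Z$. We obtain
\begin{equation}\label{eq:system}
\dot\theta=\eps\,g(\gamma)\,\dot v,\qquad \dot x=\re\big(e^{i\theta}w(\gamma)\big)\,\dot v,
\end{equation}
where $\lambda\in[\frac12,1]$ and
\begin{equation}\label{eq:delta}
0<\eps\le\delta,\qquad \|g-u-\tfrac\lambda2u^2\|_{C^6}+\|w-\tfrac12u^2\|_{C^6}\le\delta ,
\end{equation}
with $\delta=O(a+\tau|\kappa_1|)$ uniformly in $s$.

Until the end of Section~\ref{sec:order} we use only \eqref{eq:system} and \eqref{eq:delta}, with $\delta$ small, and $V$ denotes the rescaled speed. The letters $c,C$ denote positive absolute constants. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform in all other data.

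\head{Calibrated trajectories.} The state is $z=(\gamma,\theta)\in Q\times\mathbb R/2\pi\mathbb Z$. The \emph{reward} of a trajectory of duration $T$ is $r=x(T)-x(0)-VT$. Closed trajectories have $r\le0$. Those with $r=0$ are the optimal strokes, oriented along the $x$-axis.

A small square with a vertex at $0$ changes $\theta$ by an amount comparable to $\eps$ times its area, with either sign. Hence two states $z,z'$ can be joined in time $C(\sqrt d+d)$, where $d=|\gamma|+|\gamma'|+|\theta-\theta'|/\eps$. In particular every trajectory can be closed in time $C/\eps$, so all rewards are at most $C/\eps$. The largest displacement $X(T)$ in time $T$, over all initial states, therefore satisfies
\begin{equation}\label{eq:horizon}
VT\le X(T)\le VT+C/\eps .
\end{equation}
The lower bound follows by averaging over the starting point of a repeated stroke.

Let $U(z)$ be the supremum of the rewards of the trajectories ending at $z$. This function is bounded. It is Borel, as a countable supremum of upper semicontinuous functions. For every trajectory from $z$ to $z'$,
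\begin{equation}\label{eq:U}
r\le U(z')-U(z),\qquad\text{and consequently}\qquad |U(z')-U(z)|\le C(\sqrt d+d).
\end{equation}
A trajectory is \emph{calibrated} if the first inequality is an equality on all its subintervals.

The trajectories defined on $\mathbb R$ form a compact space for locally uniform convergence. The displacement $x(1)-x(0)$ is continuous on it, because \eqref{eq:system} is linear in $\dot v$. A probability measure on this space, invariant under time shifts, is \emph{maximizing} if $x(1)-x(0)$ has mean $V$. Such measures exist, as limits of averages along longer and longer optimal trajectories. Each optimal stroke defines one. For a maximizing measure almost every trajectory is calibrated, since the gap in \eqref{eq:U} is nonnegative and has mean zero.

\head{Symmetry.} The \emph{reversal} $(\gamma(t),\theta(t))\mapsto(\gamma(-t),\theta(-t)+\pi)$ preserves \eqref{eq:system} and the displacement. It maps maximizing measures to maximizing measures.

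\section{Shape of the optimal loops}\label{sec:shape}

\subsection{The limit problem}

For $\delta=0$ and $\theta=0$, the displacement is $\int\frac12u^2dv$. Define $0<u_1<u_2$ by
\begin{equation}\label{eq:u1}
u_1^2+u_2^2=1,\qquad 6u_1^2=1+2(u_1^3+u_2^3).
\end{equation}
The difference of the two sides of the second equation increases with $u_1$ and changes sign between $0.63$ and $0.64$. Thus $u_1\approx0.637$ and $u_2\approx0.771$. We put $V_0=u_1^2/2$.

Let $\A$ be the loop in Fig.~\ref{fig:loops}, run with $|\dot\gamma|_\infty=1$. It starts at $0$, visits
\[
(0,u_1-1),\ (u_1,-1),\ (u_2,-1),\ (1,-u_2),\ (1,u_2),\ (u_2,1),\ (u_1,1),\ (0,1-u_1),
\]
and returns to $0$. Let $\B$ be its image under $u\mapsto-u$. Each loop has duration $T_0=4+2(u_2-u_1)$ and encloses an area $2u_2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.8]
\draw[dashed] (-1,-1) rectangle (1,1);
\foreach \k in {1,-1}{
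\draw[thick,xscale=\k] (0,-0.363)--(0.637,-1)--(0.771,-1)--(1,-0.771)--(1,0.771)--(0.771,1)--(0.637,1)--(0,0.363)--cycle;
\draw[->,very thick] (\k,-0.1)--(\k,0.1);}
\draw[->,very thick] (0,0)--(0,-0.22);
\fill (0,0) circle (0.025);
\node at (0.55,0) {$\A$};\node at (-0.55,0) {$\B$};
\node at (0,-1.13) {$u$};\node at (-1.15,0.5) {$v$};
\end{tikzpicture}
\caption{Phase portrait of the two limit loops.}\label{fig:loops}
\end{figure}

\begin{lemma}\label{lem:model}
There is a Lipschitz function $\varphi$ on $Q$, with $\varphi(0)=0$, such that every admissible path satisfies
\[
\big|\tfrac12u^2\dot v-\tfrac{d}{dt}\varphi(\gamma)\big|\le V_0\quad\text{a.e.}
\]
A path defined on $\mathbb R$ satisfies $\frac12u^2\dot v-\frac{d}{dt}\varphi(\gamma)=V_0$ a.e.\ if and only if it is a concatenation of copies of $\A$ and $\B$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $D(u)$ be the point of $[\frac12u_1^2,\frac12u_2^2]$ nearest to $\frac12u^2$, and put
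\[
M=\tfrac12\min(u^2,u_1^2,1-u^2),\qquad N(u)=\int_0^u(M-D'),\qquad H=\tfrac34-\operatorname{dist}(u,[u_1,u_2]).
\]
The second equation in \eqref{eq:u1} says that $N(1)=0$. We define $\varphi$, even in $u$, by
\[
\varphi(u,v)=vD(u)+N(u)\,\sgn(v)\min\big(1,|v|/H(u)\big).
\]
It is continuous and piecewise smooth. We must bound the $\ell^1$ norm of $\psi=(-\varphi_u,\frac12u^2-\varphi_v)$ by $V_0$.

Let $0<u<u_1$ or $u_2<u<1$. Then $|\frac12u^2-D|=V_0-M$. Also $|N|<HM$, because $|N|\le uM$ in the first interval and $|N|\le(1-u)M$ in the second. For $|v|>H$ we have $\psi=(-M\sgn v,\frac12u^2-D)$, whose norm is $V_0$. For $|v|<H$ the norm is
\[
\frac{|v|}{H}\Big(M-\frac{|N|}{H}\Big)+V_0-M+\frac{|N|}{H}<V_0 .
\]
Let $u_1<u<u_2$. For $|v|>\frac34$ we have $\psi=(-(V_0-(1-|v|)u)\sgn v,\,0)$, whose norm is less than $V_0$ unless $|v|=1$. For $|v|<\frac34$ the norm is at most $|V_0-\frac u4|+\frac43|N|$. Here $N$ decreases from $u_1^3/6<0.05$ to $N(u_2)\ge-(1-u_2)V_0>-0.05$. So the norm is less than $0.12<V_0$.

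At almost every time at which the path lies on an interface, the derivative of $\varphi(\gamma)$ can be computed from any adjacent smooth piece. The inequality follows. For $u\ge0$, equality holds exactly under the following conditions:
\[
\begin{gathered}
\dot v=-1\ \text{ if }u<u_1,\qquad |v|=1\ \text{ if }u_1\le u\le u_2,\qquad \dot v=1\ \text{ if }u>u_2,\\
|v|\ge H\ \text{ and }\ \dot u=-\sgn v\ \text{ if }0<u<1 .
\end{gathered}
\]
So a path that enters the strip $0<u<1$ crosses it along the lower or upper part of $\A$. It moves down on $u=0$ and up on $u=1$. The same holds for $u\le0$ with $\B$.
\end{proof}

Both loops therefore have displacement $J=V_0T_0$. Their rotations $\oint(u+\frac\lambda2u^2)dv$ are
\[
\rho_\A=2u_2+\lambda J>0,\qquad \rho_\B=-2u_2+\lambda J<0 ,\qquad\text{where}\quad 0.27<\frac{J}{4u_2}<0.29 .
\]

\subsection{Localization of optimal motions}

Let $\Cal$ be the set of calibrated trajectories defined on $\mathbb R$ with $|\theta|\le\delta^{1/4}$ at all times.

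\begin{lemma}\label{lem:heading}
We have $V=V_0+O(\delta)$. For every maximizing measure, almost every trajectory belongs to $\Cal$ or is the reversal of an element of $\Cal$. In particular $\Cal$ is not empty.
\end{lemma}

\begin{proof}
We have $\dot x=\frac12u^2\dot v\cos\theta+O(\delta)$. Lemma~\ref{lem:model} and an integration by parts of $\cos\theta\,d\varphi$ give
\[
x(T)-x(0)\le C+\int_0^T(V_0|\cos\theta|+C\delta)\,dt .
\]
Thus $V\le V_0+C\delta$. Conversely, start with $\theta=0$ and, at each passage through $\gamma=0$, run $\A$ if $\theta<0$ and $\B$ otherwise. Then $|\theta|\le C\eps$ forever, so $V\ge V_0-C\delta$. Hence
\begin{equation}\label{eq:loss}
r\le C-\int_0^T\big(V_0(1-|\cos\theta|)-C\delta\big)dt .
\end{equation}

On a calibrated trajectory, consider a maximal time interval on which $\operatorname{dist}(\theta,\pi\mathbb Z)>\frac12\delta^{1/4}$. The integrand in \eqref{eq:loss} is at least $c\delta^{1/2}$ there. Since $U$ is bounded, the interval is bounded. If the heading is the same at its two ends, then $r\ge-C$ by \eqref{eq:U}. Its length is then at most $C\delta^{-1/2}$, and $\theta$ stays within $\delta^{1/4}$ of $\pi\mathbb Z$.

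Otherwise we call the interval a crossing. A crossing spends a time at least $c/\eps$ in $\{|\cos\theta|\le\frac12\}$, so its reward is at most $-c/\eps$. Between consecutive crossings the reward is at most $C(1+\delta^{1/4}/\eps)$, again by \eqref{eq:U}. As $U$ is bounded, there are finitely many crossings. By Poincar\'e recurrence, almost every trajectory has none.

A maximizing measure thus splits into two invariant parts, with $\theta$ near $0$ and near $\pi$. After normalization, each nonzero part is maximizing. The first is carried by $\Cal$, and so is the reversal of the second.
\end{proof}

\begin{lemma}\label{lem:close}
On every time interval of length $40$, the path $\gamma$ of an element of $\Cal$ is uniformly within $o(1)$ of a concatenation of copies of $\A$ and $\B$.
\end{lemma}

\begin{proof}
Take systems with $\delta_n\to0$ and $\lambda_n\to\lambda$, and elements of the corresponding sets $\Cal$ whose paths $\gamma_n$ converge locally uniformly to $\gamma$. It suffices to show that $\gamma$ is such a concatenation. Write $r_0=\int(\frac12u^2dv-V_0dt)$.

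We first claim that
\begin{equation}\label{eq:flat}
U_n(0,\theta_n+\eps_nh_n)-U_n(0,\theta_n)\to0\qquad\text{if }\theta_n\to0\text{ and }h_n\to h\in\mathbb R .
\end{equation}
For large $m$, choose $m$ loops whose rotations $\rho_\A,\rho_\B$ add up to within $C$ of $h$. On the first vertical segment of each, add to $u$ a bump of height $O(1/m)$, so that the total rotation is exactly $h$. The resulting path has $r_0\ge-C/m$. In the $n$-th system, started with heading $\theta_n$, its reward tends to $r_0$, and its change of heading divided by $\eps_n$ tends to $h$. By \eqref{eq:U}, the lower limit in \eqref{eq:flat} is at least $-C/m$, hence nonnegative. Exchanging the two headings proves the claim.

Since the trajectories are calibrated, \eqref{eq:U} and \eqref{eq:flat} give $r_0(\gamma|_{[t,t']})\ge-C(|\gamma(t)|^{1/2}+|\gamma(t')|^{1/2})$. Therefore the defect
\[
\varphi(\gamma(t'))-\varphi(\gamma(t))-r_0(\gamma|_{[t,t']}),
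\]
which is nonnegative and additive, is at most $C(|\gamma(t)|^{1/2}+|\gamma(t')|^{1/2})$. So the total defect is finite, and limits of translates of $\gamma$ towards $\pm\infty$ have zero defect. By Lemma~\ref{lem:model} they pass through $0$. Thus $\liminf|\gamma|=0$ at both ends, the total defect vanishes, and Lemma~\ref{lem:model} applies to $\gamma$.
\end{proof}

\subsection{Bang, constrained and singular arcs}

\noindent\textbf{Maximum principle.} The displacement does not depend on the parametrization of the path. So a calibrated trajectory has $|\dot\gamma|_\infty=1$ a.e. On any fixed time interval, it maximizes $\int(\dot x-V|\dot\gamma|_\infty)dt$ among trajectories with the same end states and $|\dot\gamma|_\infty\le2$.

We apply the maximum principle with state constraints \cite[Ch.~9]{Vinter} on an interval at whose ends $\gamma$ is interior to $Q$. Let $p_0\ge0$ be the multiplier of the objective and $(p_u,p_v,p_\theta)$ the costate. Put $y=\eps p_\theta$ and
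\[
\psi=\big(p_u,\ p_v+yg+p_0\re(e^{i\theta}w)\big),\qquad F=p_0\re(e^{i\theta}w_u)+yg_u .
\]
The principle states that $\psi$ has bounded variation and that
\begin{equation}\label{eq:pmp}
\begin{gathered}
\dot y=\eps p_0\im(e^{i\theta}w)\dot v,\qquad d\psi_1=-F\,dv+dm_1,\qquad d\psi_2=F\,du+dm_2,\\
|\psi_1|+|\psi_2|=\psi\cdot\dot\gamma=p_0V\quad\text{a.e.}
\end{gathered}
\end{equation}
The vector measure $(m_1,m_2)$ is carried by the times at which $\gamma\in\partial Q$, and is directed along outer normals. The multipliers do not all vanish, which by \eqref{eq:pmp} means that $(p_0,y)\neq0$.

We cut each element of $\Cal$ at its passages through the segment $\{v=0,\ |u|\le\frac12\}$, and call the pieces \emph{loops}.

\begin{lemma}\label{lem:arcs}
For each $(\theta,y)$ in a fixed neighborhood of $0$ and each $\X\in\{\A,\B\}$, there is an admissible solution of \eqref{eq:system} and \eqref{eq:pmp}, with $p_0=1$ and these initial values, having the following properties.

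It starts and ends at $v=0$ on singular arcs, on which $\psi_1=F=0$, $\dot v=-1$ and $\dot u=o(1)$. In between it has four bang arcs (diagonals) separated by three constrained arcs (on $\partial Q$), arranged as in $\X$. It depends on $(\theta,y)$ in a $C^4$ way and is $o(1)$-close in $C^4$ to the corresponding family for $\delta=0$. That family reduces to $\X$ at $(\theta,y)=0$.

Every loop of an element of $\Cal$ is one of these solutions. The multiplier $y$ is continuous along the whole trajectory, and $y=o(1)$.
\end{lemma}

\begin{proof}
Take an element of $\Cal$ and an interval containing several loops, and compare it with the concatenation given by Lemma~\ref{lem:close}. Normalize $p_0+|y_0|=1$, where $y_0$ is the initial value of $y$.

\emph{Singular arcs.} Consider a time interval on which the concatenation runs through the central segment $u=0$. There $F=y_0+o(1)$, so $\psi_1(t')-\psi_1(t)=y_0(t'-t)+o(1)$. Wherever $\psi_1\ne0$ we have $\dot u=\sgn\psi_1$. As $u=o(1)$, the zeros of $\psi_1$ are $o(1)$-dense in the interval. Hence $y_0=o(1)$, and $\psi_1=o(1)$ there. We renormalize to $p_0=1$. Then $F=u+o(1)$ everywhere.

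Enlarge this interval to the interval $I$ on which the concatenation has $|u|\le\frac1{10}$. Since $v$ decreases along the central segment, \eqref{eq:pmp} gives $\psi_2=\frac12u^2-V+o(1)<0$ on $I$. Thus on $I$,
\[
\dot v=-1,\qquad\dot\psi_1=F,\qquad\dot F=\dot u+o(1).
\]
So $\psi_1$ is $C^1$, and $|\psi_1|$ is strictly convex wherever it is positive. The zeros of $\psi_1$ in $I$ therefore form one interval, the singular arc. On it $F=0$, which determines $u$ as a smooth function of $(v,\theta,y)$. Between two successive singular arcs, $F$ does not vanish.

\emph{Bang and constrained arcs.} Suppose that $F>0$ between two singular arcs. This is the case $\A$, and the case $\B$ is its mirror image. The function $\psi$ is continuous. Indeed, the path avoids the corners of $Q$, so an atom of $m$ changes only one component of $\psi$. As $|\psi_1|+|\psi_2|=V$, it would flip that component to the outward sign, and the path would leave $Q$.

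Where both components of $\psi$ are nonzero, the path is a diagonal interior to $Q$, and $\dot\psi=F\,(-\sgn\psi_2,\sgn\psi_1)$. So $\psi$ turns counterclockwise on the curve $|\psi_1|+|\psi_2|=V$, from $(0,-V)$ back to $(0,-V)$, and can pause only at the vertices. By the sign of $m$, pauses at $(V,0)$, $(0,V)$ and $(-V,0)$ take place on $v=-1$, $u=1$ and $v=1$ respectively. Each diagonal satisfies
\begin{equation}\label{eq:switch}
\int|F|\,dt=V ,
\end{equation}
and so lasts at least $\frac16$. Closeness to $\A$ now forces a single turn with three pauses.

\emph{Dependence on $(\theta,y)$.} The four diagonals end on reaching $v=-1$, $u=1$, $v=1$ and $F=0$, always transversally. Their starting points are determined one after another by \eqref{eq:switch}. For $\delta=\theta=y=0$, in terms of the duration $t$ of the diagonal, this equation is $\frac12t^2=V_0$ for the first and last diagonals, and $t-\frac12t^2=V_0$ for the other two. The roots $u_1$ and $1-u_2$ are simple. The implicit function theorem gives local existence, uniqueness and the stated dependence. Each path so constructed satisfies \eqref{eq:pmp}, with $|dm|=|F|dt$ on the constrained arcs.

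Finally, $F=0$ determines $y$ on every singular arc. So the multipliers obtained on overlapping time intervals agree.
\end{proof}

\section{Order of the optimal loops}\label{sec:order}

\noindent\textbf{Reward over one loop.} Let $(\theta,y)$ and $(\bar\theta,\bar y)$ be the initial and final values along a loop of Lemma~\ref{lem:arcs}. Vary the loop within its family, parametrizing each arc by a fixed interval, and denote the variation by a prime. Add to $r$ the vanishing term $\int y\,(g\,dv-d\theta/\eps)$, with the function $y$ held fixed, and integrate by parts. This gives
\[
r'=\frac{y\theta'-\bar y\bar\theta'}{\eps}+\int F\,(u'dv-v'du)-VT' .
\]
By \eqref{eq:pmp}, the integral equals $\int\psi\cdot d\gamma'+\int\gamma'\cdot dm$. There is no boundary term, since $\psi_1=v'=0$ at both ends. The term with $m$ vanishes, since constrained arcs stay on $\partial Q$. The other term is $VT'$, since on each arc the velocity components paired with nonzero components of $\psi$ equal their signs throughout the family. Thus $\eps\,dr=y\,d\theta-\bar y\,d\bar\theta$.

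As $\bar y=y+O(\eps)$ in $C^4$, we may use $(\theta,\bar y)$ as coordinates on the family. The function $G_\X(\theta,\bar y)=r+\bar y(\bar\theta-\theta)/\eps$ then satisfies
\begin{equation}\label{eq:gen}
\bar\theta=\theta+\eps\,\partial_{\bar y}G_\X,\qquad y=\bar y+\eps\,\partial_\theta G_\X .
\end{equation}
In other words, $\partial_{\bar y}G_\X=\int g\,dv$ and $\partial_\theta G_\X=-\int\im(e^{i\theta}w)dv$. For $\delta=0$ the latter is $-\sin\theta\int\frac12u^2dv$. By Lemma~\ref{lem:arcs}, $G_\X$ is bounded in $C^4$, and for $\theta,\bar y=o(1)$,
\begin{equation}\label{eq:jets}
\partial_{\bar y}G_\X=\rho_\X+o(1),\quad\partial_\theta G_\X=o(1),\quad\partial_\theta\partial_{\bar y}G_\X=o(1),\quad\partial^2_\theta G_\X=-J+o(1).
\end{equation}

\head{Reward over two loops.} Define $G_{\A\B}$ in the same way for a loop $\A$ followed by a loop $\B$, with $y$ continuous, and similarly $G_{\B\A}$. These functions also satisfy \eqref{eq:gen}. If $(\theta_1,y_1)$ are the intermediate values, then
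\[
G_{\A\B}(\theta,\bar y)=G_\A(\theta,y_1)+G_\B(\theta_1,\bar y)-(y_1-\bar y)(\theta_1-\theta)/\eps .
\]
By \eqref{eq:gen}, this is $G_\A+G_\B+\eps\,\partial_{\bar y}G_\A\,\partial_\theta G_\B+O(\eps^2)$ in $C^1$, with all terms evaluated at $(\theta,\bar y)$. So \eqref{eq:jets} gives, for $\theta,\bar y=o(1)$,
\begin{equation}\label{eq:R}
G_{\A\B}-G_{\B\A}=\eps R,\qquad \partial_\theta R=-J(\rho_\A-\rho_\B)+o(1)\le-c,\qquad\partial_{\bar y}R=o(1).
\end{equation}

\head{Cost of a change of heading.} Exchanging two loops slightly changes the final state. The next lemma measures the effect of this change, by spreading it over about $1/\eps$ loops.

\begin{lemma}\label{lem:taylor}
Let $(u,0,\theta)$ be the state and $y$ the multiplier at the start of a loop of an element of $\Cal$. For $|k|,|h|\le c$,
\begin{equation}\label{eq:taylor}
\big|\eps U(u+k,0,\theta+h)-\eps U(u,0,\theta)+yh\big|\le C(h^2+\eps k^2).
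\end{equation}
Any two such starting points, on the same or different elements of $\Cal$, satisfy
\begin{equation}\label{eq:graph}
|y-y^*|\le C|\theta-\theta^*| .
\end{equation}
\end{lemma}

\begin{proof}
We perturb the next $n=\lceil1/\eps\rceil$ loops, leaving $v(t)$ unchanged. We change $u$ only on the parts of the singular arcs where $|v|\le\frac14$. Small changes there are admissible, since $\dot u=o(1)$.

Start from $(u+k,0,\theta+h)$, and let the perturbation $k$ die out on the first singular arc. In each loop, add to $u$ a fixed bump multiplied by a common factor $\ell$. As $g_u$ is close to $1$ there and $1\le n\eps\le2$, we can choose $\ell=O(|h|+\eps|k|)$ so that the final heading is unchanged. The perturbation $\Delta\theta$ of the heading is then $O(|h|+\eps|k|)$ throughout.

Let $\Delta u$ be the perturbation of $u$ and $\tilde r$ the new reward. Taylor's formula and the equation for $y$ give
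\[
\tilde r-r+\frac1\eps\big[y\,\Delta\theta\big]_{\rm start}^{\rm end}=\int\big(F\,\Delta u+O(\Delta u^2+\Delta\theta^2)\big)dv .
\]
Since $F=0$ wherever $\Delta u\ne0$, we get $\eps\tilde r=\eps r+yh+O(h^2+\eps k^2)$. The original trajectory is calibrated, so \eqref{eq:U} gives the upper bound on $U(u+k,0,\theta+h)$. Perturbing the $n$ preceding loops gives the lower bound.

Put $d=|\theta-\theta^*|+\sqrt\eps\,|u-u^*|$. If $d=0$, then $y=y^*$ because $F=0$. Otherwise, estimate $\eps U(u,0,\theta+d)-\eps U(u,0,\theta)$ by \eqref{eq:taylor} at each of the two points. This yields $|y-y^*|d\le Cd^2$. The equation $F=0$ also gives $|u-u^*|\le C(|\theta-\theta^*|+|y-y^*|)$, and \eqref{eq:graph} follows.
\end{proof}

\head{Exchange of two loops.} We can now compare any two elements of $\Cal$.

\begin{lemma}\label{lem:exchange}
Suppose that consecutive loops $\A\B$ of an element of $\Cal$ take the heading from $\theta$ to $\bar\theta$. Suppose that consecutive loops $\B\A$ of an element of $\Cal$ take it from $\theta^*$ to $\bar\theta^*$. Then $\theta^*-\theta\ge c\eps^2$ and $\bar\theta^*>\bar\theta$.
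\end{lemma}

\begin{proof}
Let $y,\bar y$ be the multipliers at the ends of the first pair, and $r$ its reward. We compare it with the pair $\B\A$ whose coordinates are $(\theta+h,\bar y)$, where $0<h\le\eps^2$. By \eqref{eq:gen} and \eqref{eq:R}, this competitor ends with heading $\bar\theta+\bar h$, where $\bar h=O(h)+o(\eps^2)$. Its initial and final values of $u$ differ from those of the first pair by $O(\eps^2)$. Its reward $\tilde r$ satisfies
\[
\eps\tilde r-\eps r=yh-\bar y\bar h-\eps^2R(\theta+h,\bar y)+O(h^2).
\]
On the other hand, \eqref{eq:U} and \eqref{eq:taylor}, used at both ends, give
\[
\eps\tilde r-\eps r\le yh-\bar y\bar h+Ch^2+o(\eps^4).
\]
Since $\partial_\theta R\le-c$, it follows that $\eps^2R(\theta,\bar y)\ge c\eps^2h-Ch^2-o(\eps^4)$. We take for $h$ a small fixed multiple of $\eps^2$. The same argument applies to the second pair with $h<0$. We obtain
\[
R(\theta,\bar y)\ge c\eps^2,\qquad R(\theta^*,\bar y^*)\le-c\eps^2 .
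\]

Let $d=\theta^*-\theta$ and $\bar d=\bar\theta^*-\bar\theta$. By \eqref{eq:graph}, $|\bar y^*-\bar y|\le C|\bar d|$. Then \eqref{eq:gen} and \eqref{eq:R} give $\bar d-d=O(\eps|d|+\eps|\bar d|)+o(\eps^2)$, that is, $\bar d=d+o(|d|+\eps^2)$. By the mean value theorem, for some $\mu\in[c,C]$,
\[
2c\eps^2\le R(\theta,\bar y)-R(\theta^*,\bar y^*)=\mu d+o(|d|+\eps^2).
\]
Hence $d\ge c\eps^2$, with a smaller $c$, and $\bar d>0$.
\end{proof}

\head{The complete sequence of loops.} Each element of $\Cal$ spells an infinite word in $\A$ and $\B$.

\begin{lemma}\label{lem:word}
All these words are balanced, and $\A$ has the same frequency $\nu$ in all of them. Moreover
\begin{equation}\label{eq:nu}
\nu=\frac12-\frac{\lambda J}{4u_2}+o(1).
\end{equation}
If $n\nu$ is an integer for some $n\ge1$, then $\Cal$ contains a trajectory that closes up after $n$ loops.
\end{lemma}

\begin{proof}
Let $\Theta\subset(-\frac14,\frac14)$ be the set of headings at the starts of the loops of all elements of $\Cal$. It is closed. Indeed, along a convergent sequence in $\Cal$, the values of $U$ at the starts of the loops converge to its values at the limit points, by \eqref{eq:taylor}. So the limit is calibrated. By \eqref{eq:graph}, $y$ is a Lipschitz function on $\Theta$.

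Let $\Theta_\X$ be the set of headings at which a loop of type $\X$ starts. A loop $\A$ raises $\theta$ by at least $c\eps$, and a loop $\B$ lowers it by at least $c\eps$. So all runs of equal letters are finite. Following the runs to their ends and applying Lemma~\ref{lem:exchange}, we get
\[
\sup\Theta_\A+c\eps^2\le\inf\Theta_\B .
\]
Thus the heading determines the next loop, and with it the next heading $f(\theta)$. By \eqref{eq:gen} and \eqref{eq:graph}, $f(\theta)-\theta$ is $C\eps$-Lipschitz on each of $\Theta_\A$ and $\Theta_\B$. So $f$ is continuous, and increasing on each of them. Following the runs back to their beginnings, the second inequality of Lemma~\ref{lem:exchange} shows that $f(\Theta_\B)$ lies to the left of $f(\Theta_\A)$.

Define $\tilde f$ on $\Theta+\mathbb Z$ by $\tilde f=f$ on $\Theta_\A$, $\tilde f=f+1$ on $\Theta_\B$, and $\tilde f(\theta+1)=\tilde f(\theta)+1$. The inequalities above say that $\tilde f$ is increasing. For $\theta\in\Theta$ we have $\tilde f^n(\theta)=f^n(\theta)+b_n(\theta)$, where $b_n$ counts the letters $\B$ among the next $n$. If $\theta\le\theta^*$ lie in $\Theta$, then
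\[
\tilde f^n(\theta)\le\tilde f^n(\theta^*)<\tilde f^n(\theta)+1 ,
\]
so $b_n(\theta^*)-b_n(\theta)\in\{0,1\}$. The words are therefore balanced. As $\max b_n$ is subadditive and $\min b_n$ is superadditive, there is a single $\nu$ such that $|b_n-n(1-\nu)|\le1$ on $\Theta$ for all $n$. Since the heading stays bounded, $\nu\rho_\A+(1-\nu)\rho_\B=o(1)$, which is \eqref{eq:nu}.

If $n\nu$ is an integer, then $\tilde f^n-n(1-\nu)$ is a continuous increasing map of the closed set $\Theta+\mathbb Z$ into itself, with bounded orbits. Each orbit is monotone and converges to a fixed point. This gives a point of $\Theta$ fixed by $f^n$.
\end{proof}

\section{Influence of the joint design}\label{sec:design}

\subsection{One-sided joints: proof of Theorem~\ref{th:main}}

Recall that $\delta=O(a+\tau|\kappa_1|)$. We choose $a_0$ and $\tau_0$ so that the preceding lemmas apply for all $s\in[1,2]$, and so that the error in \eqref{eq:nu} is less than $0.01$. If $\kappa_1=0$, no restriction on $\tau$ is needed. By Lemma~\ref{lem:curv}, this is the condition in the last sentence of the theorem. Let $\nu(s)$ be the frequency given by Lemma~\ref{lem:word}. Since $\lambda=1/s$, we have $\nu(1)<\frac14$ and $\nu(2)>\frac13$.

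\head{Continuity of the frequency.} Fix a continuous function $j\ge0$, supported in $[-\frac12,\frac12]$ and with integral $1$. Put $j_\pm(u,v)=j(v)\max(0,\pm2u-1)$. By Lemma~\ref{lem:arcs}, the time integrals of $j_+$ and $j_-$ are exactly $1$ and $0$ over a loop $\A$, and $0$ and $1$ over a loop $\B$. Reversal does not change them. By Lemmas~\ref{lem:heading} and~\ref{lem:word}, every maximizing measure $\mu$ satisfies
\begin{equation}\label{eq:freq}
\nu(s)=\frac{\int j_+(\gamma(0))\,d\mu}{\int(j_++j_-)(\gamma(0))\,d\mu}.
\end{equation}
The denominator is at least $\frac15$, since each loop lasts less than $5$.

The system \eqref{eq:system} depends continuously on $s$. So does $X(T)$ for fixed $T$, and hence so does $V$, by \eqref{eq:horizon}. Let $s_n\to s$, and let $\mu_n$ be maximizing for $s_n$. These measures live on one compact space of Lipschitz curves. Any weak limit is invariant, is carried by trajectories of the system with offset $s$, and has mean displacement $V(s)$. It is therefore maximizing, and \eqref{eq:freq} gives $\nu(s_n)\to\nu(s)$. In particular, $\nu$ takes every value in $[\frac14,\frac13]$.

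\head{Existence of an optimal stroke.} An optimal stroke defines a maximizing measure. By Lemma~\ref{lem:heading}, its periodic extension or the reversal of this extension belongs to $\Cal$. If the stroke has $n$ loops, then $n\nu(s)$ of them are of type $\A$, so $n\nu(s)$ is an integer.

For irrational $\nu(s)$ this is impossible. In that case any element of $\Cal$ has a Sturmian word, and it satisfies $x(T)-x(0)=VT+O(1)$ as $T\to\infty$, because $U$ is bounded. This proves (i).

For $\nu(s)=k/n$ in lowest terms, the number of loops must be a multiple of $n$. Lemma~\ref{lem:word} provides a closed calibrated trajectory with $n$ loops. Its reward is zero, so it is an optimal stroke. This proves (ii). \qed

\head{Remark.} In \cite{GMZ} the initial orientation and the direction of travel are both prescribed. This does not change the supremum $V$: one can turn, repeat a stroke many times, and undo the turn. So in case (i), that version of the free-period problem has no solution either.

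\subsection{Centered joints: proof of Theorem~\ref{th:centered}}

We use a known symmetry of the swimmer with equal arms \cite{TH,GO}. Let $Z_c$ be the midpoint of the middle link and $\mathcal D$ the line $\beta_1=-\beta_3$. A shape in $\mathcal D$ is centrally symmetric about $Z_c$, so $Z_c$ does not move while $\beta$ moves along $\mathcal D$.

Take a path with both ends on $\mathcal D$. Reflect the motion through the final position of $Z_c$, exchange the two ends of the swimmer and reverse time. This continues the motion and brings the swimmer to a translate of its initial configuration. We obtain a stroke symmetric about $\mathcal D$, with twice the duration and twice the displacement of $Z_c$.

Call \emph{excursion} a path that meets $\mathcal D$ exactly at its two ends. Up to bounded errors, the displacement along any long trajectory is the sum of the displacements of its excursions. Hence $V$ is the supremum of $|Z_c(T)-Z_c(0)|/T$ over excursions. By the Arzel\`a--Ascoli theorem, it suffices to bound the durations along a maximizing sequence away from $0$ and $\infty$.

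Near a point of $\mathcal D$, the form giving $dZ_c$ is a constant multiple of $d(\beta_1+\beta_3)$, up to first-order terms. So an excursion of small duration $T$ has displacement $O(T^2)$, and its speed tends to $0$ with $T$.

For long excursions, we use the frame and the time unit of \eqref{eq:hat} with $s=0$:
\[
\dot\theta=O(a^3),\qquad\dot Z=Ka^2e^{i\theta}(u+O(a))\dot v .
\]
The regular octagon with four sides on $\partial Q$ is symmetric about $\mathcal D$, so it is a stroke. It has area $8(\sqrt2-1)$ and duration $4\sqrt2$. Thus $V\ge Ka^2(2-\sqrt2-O(a))>0$.

Now put $P=\frac12(u+v)$ and $S=\frac12(v-u)$, so that $|\dot P|+|\dot S|\le1$. By symmetry, we may assume that the excursion lies in the triangle $0\le P\le1-|S|$. There, the form
\[
(1+|S|)\Big(P-\frac{1-|S|}{2}\Big)dS-\Big(S-\frac{S|S|}{2}\Big)dP
\]
has coefficients bounded by $\frac12$, and its exterior derivative is $2\,dP\wedge dS=du\wedge dv$. So it differs from $u\,dv$ by an exact form. Integrating the exact part by parts, we get
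\[
|Z(T)-Z(0)|\le Ka^2\big((\tfrac12+O(a))T+C\big).
\]
Since $Z-Z_c$ is bounded and $\frac12<2-\sqrt2$, the durations along a maximizing sequence are bounded when $a$ is small. \qed

\section{Conclusion}

Periodicity of the fastest motion is a property of the design of the three-link swimmer. It holds for equal arms and identical joints with a small centered range. For every choice of link lengths, it fails for uncountably many small one-sided ranges. There, long strokes come arbitrarily close to the maximal speed without reaching it, while a Sturmian sequence of loops attains it. The proof of Theorem~\ref{th:main} uses the hydrodynamics only through the form of the curvature in Lemma~\ref{lem:curv}. It therefore applies to any smooth planar two-joint model with such a curvature and $K,\kappa_3>0$.

We have not determined the measure of the set of offsets without an optimal stroke. By analogy with the matrix problem, we expect it to be zero. Two further questions are whether an optimal stroke exists for centered ranges of large amplitude, and whether periodicity can also fail for Lighthill's efficiency.

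\end{document}
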